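# The effective sample size of event-specific rate models for recurrent events

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-specific rate models allow a covariate to act differently on each recurrence, and leave the dependence between the events of one subject unspecified. We determine what this generality costs. In a two-arm study with unimodal risk sets, the effective sample size for the $s$th event is not the number of such events. Up to universal constants, and without asymptotics, it is the largest $k$ such that $k$ of these events are expected at times when $k$ subjects are at risk in each arm. For general time-fixed covariates, we obtain the exact minimax asymptotic variance over all dependence structures in the stratified Cox and Aalen models. With Poisson marginal counts, it exceeds the classical bound by a factor equivalent to $(2\pi s)^{1/2}$. Finally, we find the order of the information obtained by pooling consecutive events. At the null hypothesis, $B$ pooled events are worth about $B$ when the counts are Poisson, but only about $(\log B)^2$ when they are negative binomial.

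## 1. Introduction

In many chronic diseases the outcome is an event that keeps returning, such as a relapse, an infection or an admission to hospital. Andersen & Gill (1982) analyse such data by modelling the intensity of the events given the whole past. Pepe & Cai (1993) and Lin et al. (2000) specify only a rate, so that the events of one subject may depend on each other in any way. Scheike (2002) does the same for additive models.

A treatment need not have the same effect on the first recurrence and on the tenth. Prentice et al. (1981) therefore give each event its own baseline and coefficients. Read as a rate model, their model conditions on the number of earlier events but not on their times; see Datta & Satten (2001) and Zhong & Cook (2019). The estimates for late events are known to be unstable (Kelly & Lim, 2000). Bouaziz & Guilloux (2013) stabilize them, in this model and in its additive counterpart, with a total variation penalty that pools consecutive events. They derive limit distributions and leave the finite sample theory open, noting that the processes involved are not martingales.

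Two questions lie behind their proposal: how well can the effect on the $s$th event be estimated, and how much is gained by pooling? For intensity models the answers are classical. Information is proportional to the number of events (Schoenfeld, 1983), it adds up over strata, and the partial likelihood extracts all of it (Begun et al., 1983). For rate and marginal models, the literature studies the variance under a given dependence structure. It can be reduced by weighting (Gray & Li, 2002) or augmentation (Cortese & Scheike, 2026), and used to plan a trial (Zhang & Hattori, 2026). We know of no result giving the accuracy that can be guaranteed over all the structures that an event-specific rate model allows.

We answer both questions in this minimax sense, and both classical rules fail. The information about one event is limited by the size of its risk set, however many events are observed. The information about a block of events can be of larger order than the sum of its parts.

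The reason is that a stratum behaves like a queue. The rates fix the flows into and out of the risk set, but not which subject leaves. Most subjects may pass through at once while a few account for nearly all the time at risk. It is known that last-in-first-out service maximizes the variance of a waiting time (Tambouratzis, 1968; see also Nutz & Wang, 2022). We need more, namely laws that satisfy the model exactly and that no procedure can tell apart. One of our constructions adapts the lifting of Markov chains of Diaconis et al. (2000). Minimizing a worst-case variance goes back to Huber (1964), and Cocci & Plagborg-Møller (2021) do so for finitely many moments with unknown correlations. The link between optimal weights and information bounds is that of Chamberlain (1987).

Section 2 sets up the models and estimators. Section 3 contains the finite sample theorem and Section 4 the asymptotic theorems. Two standard count distributions are worked out in Section 5, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

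## 2. Models and estimators

### 2.1. Models

A subject is followed until time $T$, the first of a terminal event, censoring and the end $\tau<\infty$ of the study. The process $N$ counts the observed events and has jumps of size one. The covariates form a time-fixed row vector $X$ in a known compact subset of $\mathbb R^p$. For $s=1,\ldots,B$, put
$$Y^s(t)=1(T\ge t,\ N(t-)=s-1),\qquad N^s(t)=1(N(t)\ge s).$$
The data are $n$ independent copies of $X$ and of these processes. Time integrals are over $[0,\tau]$ unless stated otherwise.

**Assumption 1.** For each $s$ and each bounded measurable $g$,
$$\mathbb E\int g(t,X)\,dN^s(t)=\mathbb E\int g(t,X)Y^s(t)\rho_s(t,X)\,dt .$$

The multiplicative and additive models are
$$\rho_s(t,X)=\alpha(t,s)\exp\{X\beta(s)\},\tag{1}$$
$$\rho_s(t,X)=\alpha(t,s)+X\beta(s),\tag{2}$$
with an unknown baseline $\alpha$.

**Assumption 2.** (i) The rate $\rho$ is positive and bounded, and in model (2) it is bounded away from zero. (ii) The exit process $1(T\le t,\ T<\tau,\ N(T)=s-1)$ satisfies the identity of Assumption 1 with a bounded rate $\gamma_s(t,X)$.

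We need no lower bound on the risk sets, which are empty at $t=0$ for $s\ge2$. Write $y_s=\mathbb E\{Y^s(t)\mid X\}$ and $f_s=\rho_sy_s$, with $f_0=0$, and denote time derivatives by a dot. Counting entries and departures gives
$$\dot y_s=f_{s-1}-(\rho_s+\gamma_s)y_s,\qquad y_s(0)=1(s=1).\tag{3}$$

Let $\mathcal P$ be the set of all laws with given rates $\rho$ and $\gamma$ and a given covariate distribution. By (3), its members share the same expected risk sets and event counts. They differ only in the dependence within subjects. The set $\mathcal P$ is convex and contains the Markov law $P_0$, under which $\rho$ and $\gamma$ are intensities.

### 2.2. The guaranteed information

A weight is a family $W=\{W_s(t,X)\}$ of finite norm for the inner product
$$\langle W,G\rangle=\sum_s\mathbb E\int W_sG_sf_s\,dt .$$
Put $dM^s=dN^s-Y^s\rho_s\,dt$ and
$$\xi_W=\sum_s\int W_s\,dM^s,\qquad \sigma^2(W)=\sup_{P\in\mathcal P}\mathbb E_P\,\xi_W^2 .$$
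The martingale isometry under $P_0$ and the Cauchy–Schwarz inequality give
$$\|W\|^2\le\sigma^2(W)\le2(B+\tau\sup\rho)\|W\|^2 .\tag{4}$$

Let $\psi=1$ in model (1) and $\psi=1/\rho$ in model (2). For $u\in\mathbb R^{p\times B}$, write $Xu$ for the weight with components $Xu(s)$. Call $W$ *centred* if $\langle W,\psi a\rangle=0$ for every bounded function $a(t,s)$, and put $S_W(u)=\langle W,\psi Xu\rangle$. The *guaranteed information* in direction $u$ is
$$J(u)=\sup\{S_W(u)^2/\sigma^2(W):\ W\ne0\text{ centred}\}.$$
Theorem 2 will justify this name. Replacing $\sigma(W)$ by $\|W\|$ gives the classical information $J_0(u)=\inf_a\|\psi(Xu-a)\|^2$. In model (1), this is the information of the partial likelihood.

**Assumption 3.** $J_0(u)>0$ for every $u\neq0$.

### 2.3. Inference in the two models

Suppose that $\beta$ is known to lie in a linear subspace $\mathcal U$. This covers unconstrained, constant and blockwise constant effects. We wish to estimate $\theta(\beta)$, where $\theta$ is a nonzero linear form on $\mathcal U$.

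For bounded $W$, let $\bar W_s(t,b)$ be the mean of $W_s(t,X_i)$ over the $s$th risk set. The mean is weighted by $\exp\{X_ib(s)\}$ in model (1) and unweighted in model (2). Put
$$U_n(W,b)=\frac1n\sum_{s=1}^B\sum_{i=1}^n\int\{W_s(t,X_i)-\bar W_s(t,b)\}\,dN_i^s(t),$$
with $dN_i^s$ replaced by $dN_i^s-Y_i^sX_ib(s)\,dt$ in model (2). The partial likelihood or least squares estimator $\hat\beta\in\mathcal U$ solves $U_n(Xu,\hat\beta)=0$ for all $u\in\mathcal U$. We set it to zero if there is no unique solution. Define
$$\hat\theta_n(W)=\theta(\hat\beta)+U_n(W,\hat\beta).$$

The weight can be chosen from the data. List as $W^1,W^2,\ldots$ the weights whose components are polynomials with rational coefficients, with repetitions so that $\|W^k\|_\infty\le k$. Let $m=\lfloor n^{1/3}\rfloor$ and set aside $m$ pairs of groups of $m$ subjects. In each pair, let $D_k$ be the difference between the two values of $\hat\theta_m(W^k)$. Choose $\hat k\le\log m$ to minimize the average of $\min(1,m^{1/2}|D_k|)$ over the pairs. The estimator $\hat\theta_n$ applies the weight $W^{\hat k}$ to the remaining subjects.

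## 3. A finite sample result

Consider model (1), fix $s$, and suppose that $X$ takes finitely many values. Put
$$q_x(t)=\mathbb P\{X=x,\ Y^s(t)=1\},\qquad d_x(t)=q_x(t)\rho_s(t,x),$$
and define
$$h(x,x')=\max\Big\{c\ge0:\ \int1(q_x\wedge q_{x'}\ge c)\,(d_x\wedge d_{x'})\,dt\ge c\Big\}.\tag{5}$$
Thus $nh(x,x')$ is the largest $k$ such that $k$ events, matched in time between the two groups, are expected while $k$ subjects are expected to be at risk in each group. It is an index of the same form as that of Hirsch (2005).

Now let $X\in\{0,1\}$ and $h=h(0,1)$. Let $\mathcal N$ consist of all laws in model (1) whose curves $q_x$ and $d_x$ are within a factor two of the given ones on the set $\{q_0\wedge q_1\ge h\}$. Define
$$R_n(\varepsilon)=\inf_{\beta_n}\ \sup_{P\in\mathcal N}P\{|\beta_n-\beta_P(s)|\ge\varepsilon\},$$
where the infimum is over all estimators and $\beta_P$ is the parameter of $P$.

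**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There is a universal constant $C$ with the following properties, for all $n$ and $0<\varepsilon\le1/40$.*

1. *$R_n(\varepsilon)\le C/(nh\varepsilon^2)$.*
2. *If $q_0$ and $q_1$ are unimodal, then $R_n(\varepsilon)\ge1/2-C(nh\varepsilon^2)^{1/2}$. This remains true when the rates of all the other events are known.*

Accuracy $\varepsilon$ therefore requires, and is achieved with, a number of subjects of order $1/(h\varepsilon^2)$. The constant does not depend on $s$, the baseline, the effect, the allocation ratio or the exit rate. Unimodality holds, for instance, whenever the rates are constant in time, since $y_s$ is then log-concave.

The classical information is of order $\int(d_0\wedge d_1)\,dt$. For $s=1$ this integral lies between $h$ and $2h$, because a risk set of size $c$ can produce at most $c$ further events. The usual rule of counting events is then correct. Later risk sets are replenished, and the number of events can exceed $nh$ by an arbitrarily large factor.

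## 4. Asymptotic results

We return to general covariates and to both models. A *submodel* through $P$ is a family $P_\epsilon$ in the model such that $dP_\epsilon/dP=1+\epsilon g+O(\epsilon^2)$ uniformly, with $g$ bounded. Its coefficients are $\beta+\epsilon u$ for some $u\in\mathcal U$. Its baseline is $\alpha e^{\epsilon a}$ in model (1) and $\alpha+\epsilon a$ in model (2), with $a$ bounded.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and put $V=\max\{\theta(u)^2/J(u):0\ne u\in\mathcal U\}$.*

1. *For every $V'<V$ there is a submodel through some $P\in\mathcal P$ on which every sequence of estimators $\theta_n$ satisfies*
$$\lim_{L\to\infty}\liminf_{n\to\infty}\sup_{|\epsilon|\le Ln^{-1/2}}n\,\mathbb E_{P_\epsilon}\{\theta_n-\theta(\beta+\epsilon u)\}^2\ge V'.$$
2. *For every $P\in\mathcal P$, $n^{1/2}\{\hat\theta_n-\theta(\beta)\}$ converges in distribution to a centred normal law with variance $V_P\le V$. Along any submodel through $P$, the normalized error has the same limit under $P_{\epsilon/\sqrt n}$.*

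Hence $V$ is the exact minimax variance. The remaining theorems evaluate $J$ in model (1). The first extends the index (5) to several covariates.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $X$ takes $K$ values. Let $u$ equal $v$ in stratum $s$ and zero elsewhere, and suppose that the curves $q_x$ of this stratum are unimodal. Then*
$$\tfrac14\max_{x,x'}h(x,x')\{(x-x')v\}^2\ \le\ J(u)\ \le\ C\max_{x,x'}h(x,x')\{(x-x')v\}^2,$$
*where $C$ depends only on $K$ and on the largest rate ratio in stratum $s$.*

For Poisson regression we obtain the exact constant, and continuous covariates are allowed.

**Theorem 4.** *Let $\rho_j=\exp(X\beta_0)$ for all $j$ and $\gamma=0$. Suppose that $\mathbb E(Xv\mid X\beta_0)$ is a Lipschitz function of $X\beta_0$. Let $u$ equal $v$ in stratum $s$ and zero elsewhere. As $s\to\infty$, with $B\ge s$ and $\tau\exp(X\beta_0)\ge2s$ almost surely,*
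$$J_0(u)\to\mathbb E\operatorname{var}(Xv\mid X\beta_0),\qquad(2\pi s)^{1/2}J(u)\to\mathbb E\operatorname{var}(Xv\mid X\beta_0).$$

Here nearly every subject is seen to have the $s$th event, and yet the guaranteed information tends to zero.

We turn to pooling. Let $\rho_s=\lambda_s\exp(X\beta_0)$ with $0<\lambda_1\le\lambda_2\le\cdots$, so that an event does not lower the rate of the next one. A time-varying factor common to all strata can be removed by a change of time scale. Put
$$\nu_s=\sum_{j\le s}\lambda_j^{-2},\qquad\kappa_s=\frac1{\lambda_s\nu_s^{1/2}},\qquad\kappa(I)=\sum_{s\in I}\kappa_s .$$
With unlimited follow-up, the peak of the risk set $y_s$ lies between $12^{-1/2}\kappa_s$ and $\kappa_s$. This follows from the bounds relating the maximum of a log-concave density to its variance (Bobkov & Chistyakov, 2015).

**Theorem 5.** *Take these rates and $\gamma=0$. Let $I$ be a set of consecutive event numbers, and let $u(s)=v\,1(s\in I)$. Suppose that $\mathbb E(Xv\mid X\beta_0)$ is constant and that $\mathbb P\{N(\tau)\ge\max I\mid X\}\ge1/2$. Then*
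$$C^{-1}\{\kappa(I)+\kappa(I)^2\}\operatorname{var}(Xv)\ \le\ J(u)\ \le\ C\{\kappa(I)+\kappa(I)^2\}\operatorname{var}(Xv),$$
*where $C$ depends only on $\lambda_3/\lambda_1$.*

The condition on $Xv$ holds for a randomized treatment at the null hypothesis, whatever the effects of the other covariates. The peaks of the risk sets thus add up until their sum is of order one, and information then grows like the square of that sum.

The lower bounds on $J$ in Theorems 3–5 use weights that vanish outside the strata concerned. They hold whatever the value of $u$ elsewhere, so they apply when the other effects are unknown.

## 5. Poisson and negative binomial counts

Take one covariate with unit variance and $\beta_0=0$. Poisson marginal counts correspond to $\lambda_s=1$, and then $\kappa_s=s^{-1/2}$. Negative binomial counts with dispersion $\omega>0$ correspond, after a time change, to $\lambda_s=1+\omega(s-1)$. For fixed $\omega$, $\kappa_s$ is then of order $1/s$. Theorem 5 gives the following orders for the information per subject.

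| | Event $s$ alone | $m\le s/2$ events ending at $s$ | All $B\ge2$ events |
|---|---|---|---|
| Intensity model, either case | $1$ | $m$ | $B$ |
| Rate model, Poisson | $s^{-1/2}$ | $ms^{-1/2}+m^2/s$ | $B$ |
| Rate model, negative binomial | $1/s$ | $m/s$ | $(\log B)^2$ |

For Poisson counts, the separate informations sum to order $B^{1/2}$, whereas the pooled information is of order $B$. Indeed, with unlimited follow-up the pooled score is $(X-\mathbb EX)(B-T_B)$, where $T_B$ is the time of the $B$th event. The rates determine its distribution. For negative binomial counts, even complete pooling recovers a vanishing fraction of the classical information.

The loss is not mainly due to the partial likelihood. In the setting of Theorem 4 with $p=1$ and $\beta_0=0$, inequality (A3) bounds the variance of the $s$th partial likelihood score by $\{4+o(1)\}(2s/\pi)^{1/2}$. The worst-case variance of that estimator is therefore at most $4/\pi+o(1)$ times the minimax variance.

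## 6. Discussion

Leaving the dependence unspecified changes the quantity that measures the size of a study. For late events this quantity is the index (5), which supports the practice of judging a stratum by its risk set. Theorem 5 also gives a reason for pooling that has no analogue in intensity models. It treats the blocks as known, so it is a benchmark for total variation estimators and not an analysis of them.

These are worst-case results. At a particular law the variance may be much smaller than $V$. When $\gamma\ne0$, our unfavourable laws let early exit depend on the event history, as a terminal event may do in a rate model. When $\gamma=0$, they involve no early exit.

The constants in Theorems 1, 3 and 5 have not been optimized, and $\hat\theta_n$ is designed to prove attainability, not for practical use. We have not treated time-dependent covariates. Nor have we evaluated $J$ for risk sets with many modes, or for blocks outside the setting of Theorem 5, although Theorem 2 applies in both cases.

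## Appendix: Proofs

The constant $C$ may change from line to line. In Lemma A3 and the proof of Theorem 2, it may depend on the model but not on $n$, $\epsilon$ or the index $k$ of the weight. Elsewhere it depends only on the quantities named in the theorem.

### Two key constructions

Both constructions are made conditionally on $X$ and give the subject a hidden state. Outside the stratum and time interval concerned, the subject moves with intensities $\rho$ and $\gamma$. To identify the state probabilities, it suffices to exhibit a solution of the forward equations with the right initial values. The solution is unique because the $\ell^1$ distance between two solutions cannot increase.

**Lemma A1.** *Fix $s$, an interval $A$, a number $\vartheta\in(0,1)$ and a function $r\ge|\dot y_s/y_s|$ that is locally bounded on $(0,\tau]$. During $A$, let each subject at risk for event $s$ be active or idle, according to these rules.*

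* *Subjects present at the start of $A$ are active with probability $\vartheta$, and newcomers are active.*
* *An idle subject can only become active, and does so with intensity $r$.*
* *An active subject has event intensity $\rho_s/\vartheta$ and exit intensity $\gamma_s/\vartheta$, and becomes idle with intensity $(1/\vartheta-1)(r+\dot y_s/y_s)$.*

*Then the active and idle probabilities are $\vartheta y_s$ and $(1-\vartheta)y_s$, and the observed law belongs to $\mathcal P$. The construction may be used in several strata or disjoint intervals at once.*

*Proof.* With these probabilities, the net flow into the idle state is $(1-\vartheta)\dot y_s$. The event and exit flows are $\rho_sy_s$ and $\gamma_sy_s$. The forward equations thus reduce to (3). ∎

**Lemma A2.** *For an interval $A=(t_1,t_2)$, define the following functions of $X$:*
$$w=y_s(t_1)+\int_A(\dot y_s)_+\,dt,\qquad\delta=y_s(t_1)+\int_A\min(|\dot y_s|,\dot y_s^2/f_s)\,dt .$$
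*For every bounded $g=g(X)$ and every weight $W$,*
$$\Big|\mathbb E\,g\int_AW_sf_s\,dt\Big|\le\{(\mathbb Eg^2w)^{1/2}+(\mathbb Eg^2\delta)^{1/2}\}\,\sigma(W).$$

*Proof.* Let $\vartheta\in(0,1)$ and $z=(\dot y_s)_-/\{(\rho_s+\gamma_s)y_s\}$. By (3), $z\le1$, and $f_{s-1}\ge\max(\dot y_s,f_s)$ wherever $\dot y_s>0$.

Label a subject *slow* with probability $\varpi$. Here $\varpi=\vartheta$ if the subject is in the $s$th risk set at $t_1$, and $\varpi=\vartheta(\dot y_s)_+/f_{s-1}$, evaluated at the entry time, if the subject joins it during $A$. Otherwise $\varpi=0$. In this risk set and during $A$, multiply both intensities by $z$ for slow subjects and by $(1-\vartheta z)/(1-\vartheta)$ for the others.

The forward equations are solved by the probabilities $\vartheta y_s$ for slow subjects and $(1-\vartheta)y_s$ for the others. The total flows are unchanged, so the law is in $\mathcal P$. The indicator $\chi$ of being slow has conditional mean $\vartheta w$ given $X$.

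Let $\xi^-$ be the part of $\xi_W$ accumulated up to the time of labelling, or all of it if that time never comes. The part accumulated after the modified stay has mean zero given the past. Hence
$$\mathbb E(g\chi\xi_W)=\mathbb E(g\varpi\xi^-)+\vartheta\,\mathbb E\,g\int_AW_s(z-1)f_s\,dt .$$
Until labelling, the subject follows $P_0$, so $\mathbb E(\xi^-)^2+\mathbb E\int_AW_s^2f_s\,dt\le\|W\|^2$. Since $zf_s\le(\dot y_s)_-$, we also have
$$\vartheta^{-2}\mathbb E(\varpi^2\mid X)+\int_Az^2f_s\,dt=y_s(t_1)+\int_A\Big\{\frac{(\dot y_s)_+^2}{f_{s-1}}+z^2f_s\Big\}dt\le\delta .$$
The Cauchy–Schwarz inequality now yields
$$\vartheta\Big|\mathbb E\,g\int_AW_sf_s\,dt\Big|\le(\vartheta\,\mathbb Eg^2w)^{1/2}\sigma(W)+\vartheta(\mathbb Eg^2\delta)^{1/2}\|W\| .$$
Use (4) and let $\vartheta\uparrow1$. ∎

### A technical lemma

Call $W$ *admissible* if it is centred and $S_W(u)=\theta(u)$ for all $u\in\mathcal U$. Let $\mathbb P_n$ denote the sample mean.

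**Lemma A3.** *Under Assumptions 1–3, there is a continuous affine map $W\mapsto W^*$ into the admissible weights that leaves admissible weights fixed. For bounded $W$, we have $\|W^*\|_\infty\le C(1+\|W\|_\infty)$. Moreover, under any $P\in\mathcal P$, with probability at least $1-Cn^{-1/4}$,*
$$|\hat\theta_n(W)-\theta(\beta)-\mathbb P_n\xi_{W^*}|\le C(1+\|W\|_\infty)n^{-5/8}.$$
*The constant $C$ does not depend on $W$.*

*Proof.* Put $e_s(t)=\mathbb E(W_s\psi f_s)/\mathbb E(\psi f_s)$, so that $W^\circ=W-e$ is centred. We first show that, for $\|W\|_\infty\le1$,
$$\mathbb E\{U_n(W,\beta)-\mathbb P_n\xi_{W^\circ}\}^2\le Cn^{-2},\qquad\mathbb E|\partial_bU_n(W,\beta)+S_{W^\circ}|\le Cn^{-1/2}.\tag{A1}$$

It suffices to treat one stratum, whose index we drop. The first difference equals $-n^{-1}\sum_iZ_i$, where $Z_i=\int(\bar W-e)\,dM_i$. Suppose that, on $\{Y_i(t)=1\}$, a bounded process $F(t)$ depends only on $t$, $X_i$ and the other subjects. By Assumption 1, $\int F\,dM_i$ has mean zero given the other subjects, and its second moment is at most $C\int\mathbb E(F^2Y_i)\,dt$.

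Given the risk set at time $t$, of size $k$, the covariates of its members are independent and identically distributed. Thus $\mathbb E\{k(\bar W-e)^2\}\le C$, and $\sum_i\mathbb EZ_i^2\le C$.

For $j\neq i$, let $Z_i^j$ be $Z_i$ computed without subject $j$. This deletion changes $\bar W$ by at most $CY_j/k$ when $Y_i=1$. The products $Z_i^jZ_j$, $Z_iZ_j^i$ and $Z_i^jZ_j^i$ have mean zero, so
$$|\mathbb EZ_iZ_j|=|\mathbb E(Z_i-Z_i^j)(Z_j-Z_j^i)|\le C\int\mathbb E(Y_iY_j/k^2)\,dt .$$
The sum over $i\ne j$ is at most $C$. This proves the first bound in (A1).

The derivative $-\partial_bU_n$ is the integral of the risk set covariance of $W$ and $X$ against $\mathbb P_ndN$ in model (1), and against $\mathbb P_nY\,dt$ in model (2). Replacing this covariance by its population value costs at most $Cn^{-1}\int\mathbb E\,k^{1/2}dt$ in mean absolute value. What remains is an average of bounded independent variables with mean $S_{W^\circ}$. This proves the second bound.

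The second derivatives of $U_n$ are bounded by $C$. The equations for $\hat\beta$ come from a convex criterion whose limiting Hessian is positive definite by Assumption 3. Apply (A1), Markov's inequality and a Taylor expansion. Outside an event of probability $Cn^{-1/4}$, we obtain
$$|\hat\beta-\beta|\le Cn^{-3/8},\qquad|\hat\beta-\beta-\mathbb P_n\xi_G|\le Cn^{-5/8}.$$
Here $G$ is the bounded, centred, $\mathcal U$-valued weight obtained by applying the inverse Hessian to the centred covariates. It satisfies $S_G(u)=u$ on $\mathcal U$. Expanding $U_n(W,\hat\beta)$ in the same way gives the result with $W^*=W^\circ+\theta(G)-S_{W^\circ}(G)$, where the two linear forms act on the values of $G$. ∎

### Proof of Theorem 1

**Proof of 1.** We may assume $nh\ge1$. By (5), there is a set $A\subset\{q_0\wedge q_1\ge h\}$ with $\int_A(d_0\wedge d_1)\,dt=h$. From the given curves, form
$$w=1_A\frac{d_0\wedge d_1}{d_0q_1}=e^{\beta(s)}1_A\frac{d_0\wedge d_1}{d_1q_0}.$$
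For $x=0,1$, put
$$Z_x=\frac1{n(n-1)}\sum_{i\ne j}1(X_i=x,\ X_j=1-x)\int wY_j^s\,dN_i^s .$$
Under any $P\in\mathcal N$, independence and Assumption 1 give $\mathbb EZ_1=e^{\beta_P(s)}\mathbb EZ_0$.

The kernel of $Z_0$ lies in $[0,1/h]$ and has mean at least $h/4$. Its conditional mean given subject $i$ is at most $2\sup(wq_1)\le2$. Its conditional mean given subject $j$ is at most $2\int wd_0\,dt\le2$. The variance formula for U-statistics gives
$$\frac{\operatorname{var}Z_0}{(\mathbb EZ_0)^2}\le\frac C{\mathbb EZ_0}\Big(\frac1n+\frac1{n^2h}\Big)\le\frac C{nh}.$$
The second expression for $w$ gives the same bound for $Z_1$. Chebyshev's inequality proves the claim for the estimator $\log(Z_1/Z_0)$.

**Proof of 2.** We construct $P,\tilde P\in\mathcal N$ whose coefficients in stratum $s$ differ by $2\varepsilon$, whose other rates agree, and whose squared Hellinger distance is at most $Ch\varepsilon^2$. Their $n$-fold products are then within $C(nh\varepsilon^2)^{1/2}$ in total variation, which proves the claim.

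*Step 1: the alternative rates.* Put $c=2h$, $A_1=\{q_1<c\}$ and $A_0=\{q_1\ge c>q_0\}$. By unimodality, each of these sets is a union of at most two intervals. Define indicator functions with $\phi_0+\phi_1=1$ as follows. On $A_x$, let $\phi_x=1$. On $\{q_0\wedge q_1\ge c\}$, let $\phi_x=1$ for the arm with the smaller $d_x$, breaking ties in favour of arm 0.

Multiply the $s$th event rate by $e^{-2\varepsilon\phi_1}$ in arm 1 and by $e^{2\varepsilon\phi_0}$ in arm 0. Model (1) then holds with coefficient $\beta(s)-2\varepsilon$. On $A_x$, also multiply the exit rate of arm $x$ in this stratum by the same factor.

Consider one arm and drop the indices $x$ and $s$. The factor is $1-\eta\phi$, where $\eta$ is a constant with $|\eta|\le\min(3\varepsilon,1/18)$. By (5), $\int_{A^c}\phi\rho q\,dt\le c$. Put $k=\rho+\gamma$ and write the new risk set curve as $\tilde q=q+\eta z$. By (3), $z(0)=0$ and
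$$\dot z=k\{q-(1-\eta)z\}\ \text{ on }A,\qquad\dot z=\phi\rho q-(k-\eta\phi\rho)z\ \text{ off }A .$$
Hence $z\ge0$. On $A$, we have $\dot z\le0$ whenever $z\ge2c$. Off $A$, the total increase of $z$ is at most $c$. It follows that $z\le3c$ and $|\tilde q-q|\le h/3$. Every law with the new rates therefore lies in $\mathcal N$.

*Step 2: a variation bound.* Put $\ell=z/q$. We show that
$$\int_A(|\dot q|+q|\dot\ell|)\,dt\le Cc.\tag{A2}$$
Work on one component of $A$, with left end $t_1$. Unimodality gives $\int|\dot q|\le2c$. Either $q(t_1)=c$, or the rates of this arm are unchanged before $t_1$. In both cases $\ell(t_1+)\le3$.

The function $D=q-(1-\eta)z$ satisfies $\dot z=kD$ and $\dot D=\dot q-(1-\eta)kD$. Integrating the derivative of $|D|$ gives
$$(1-\eta)\int|\dot z|\le|D(t_1)|+\int|\dot q|\le Cc .$$
Now $q\dot\ell=\dot z-\ell\dot q$, so the set $\{\ell\le4\}$ contributes at most $Cc$ to (A2).

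On $\{\ell>4\}$ we have $\dot z\le-kz/4$. Since $\dot q\ge-kq$, it follows that $q\dot\ell\le\dot z+kz\le3|\dot z|$ there. With $\Lambda=\max\{0,\log(\ell/4)\}$, which vanishes near $t_1$, integration by parts gives
$$\int_{\{\ell>4\}}q\dot\ell=\int z\dot\Lambda=[z\Lambda]-\int\Lambda\dot z\ge0 .$$
On this set the negative part of $q\dot\ell$ thus has integral at most that of the positive part. Hence $\int_{\{\ell>4\}}q|\dot\ell|\le6\int|\dot z|$, and (A2) follows.

*Step 3: the two laws.* On each component of $A$, apply Lemma A1 with
$$r=2|\dot q/q|+2|\dot\ell|\,q/\tilde q .$$
For $P$, use the given rates and $\vartheta=1/2$. For $\tilde P$, use the new rates and $\vartheta=(1-\eta)/2$. Both choices are allowed, because the logarithmic derivative of $\tilde q$ is $\dot q/q+\eta\dot\ell q/\tilde q$.

Under both laws, active subjects have event intensity $2\rho$ and exit intensity $2\gamma$. The laws differ in only three respects:

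* the probability of being active at the start of a component;
* the event intensity off $A$, where $\phi=1$;
* the intensity of becoming idle, whose two values are at least $r/3$ and differ by at most $C|\eta|r$.

The Kullback–Leibler divergence between jump processes with intensities $\lambda$ and $\lambda'$ is at most $\mathbb E_\lambda\int(\lambda-\lambda')^2/\lambda'\,dt$, summed over transitions. The sign of $\tilde q-q$ is constant, so we may take the expectation under the law with the smaller risk set. The divergence in this arm, multiplied by the probability of the arm, is then at most
$$C\eta^2\Big\{c+\int_{A^c}\phi\rho q\,dt+\int_A(q\wedge\tilde q)\,r\,dt\Big\}\le C\eta^2c,$$
by (A2). The squared Hellinger distance is bounded by the divergence in either direction, and it cannot increase when the hidden states are discarded. Summing over the two arms completes the proof. ∎

### Proof of Theorem 2

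By Assumption 3, $W\mapsto S_W$ maps the centred weights onto the dual of $\mathcal U$. The quotient norm induced by $\sigma$ has dual norm $J^{1/2}$. Finite-dimensional duality gives
$$V=\inf\{\sigma^2(W):W\text{ admissible}\}.$$
Define $V_P=\inf\{\mathbb E_P\xi_W^2:W\text{ admissible}\}$, so that $V_P\le V$.

**Proof of 1.** *Step 1: an unfavourable law.* Fix $\eta\in(0,1)$ and consider $P=(1-\eta)Q+\eta P_0$ with $Q\in\mathcal P$. Since $\mathbb E_P\xi_W^2\ge\eta\|W\|^2$, the infimum defining $V_P$ can be restricted to a weakly compact convex set that does not depend on $Q$.

The criterion is convex and weakly lower semicontinuous in $W$, by (4), and affine in $Q$. Under these conditions the minimum and the supremum can be interchanged (Fan, 1953). Hence $\sup_QV_P\ge(1-\eta)V$. Choose $\eta$ and $Q$ with $V_P>V'$, and let $W$ attain $V_P$.

*Step 2: a direction.* Let $\mathcal L$ be the adjoint of the bounded map $G\mapsto\xi_G$ into $L^2(Q)$. Put $\phi^*=(1-\eta)\mathcal L\xi_W+\eta W$, so that $\langle\phi^*,G\rangle=\mathbb E_P(\xi_W\xi_G)$. Let
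$$\mathcal T=\{\psi(Xu+a):u\in\mathcal U,\ a\text{ bounded}\}.$$
Adding to $W$ any $G$ orthogonal to $\mathcal T$ preserves admissibility. By optimality, $\langle\phi^*,G\rangle=0$ for all such $G$. Thus $\phi^*$ lies in the closure of $\mathcal T$.

Choose $\phi=\psi(Xu+a)\in\mathcal T$ close to $\phi^*$. Choose a bounded variable $\zeta$, close to $\xi_W$ in $L^2(Q)$, with $\mathbb E_Q(\zeta\mid X)=0$. Define $y_s'=\mathbb E_Q(\zeta Y^s\mid X)$ and $f_s'\,dt=\mathbb E_Q(\zeta\,dN^s\mid X)$. The ratios $y_s'/y_s$ and $f_s'/f_s$ are bounded, and
$$(\mathcal L\zeta)_s=(f_s'-\rho_sy_s')/f_s .$$
Define the bounded weight $G$ by $\phi=(1-\eta)\mathcal L\zeta+\eta G$. It is close to $W$. Both $\theta(u)=\langle\phi,W\rangle$ and
$$\iota=(1-\eta)\mathbb E_Q\zeta^2+\eta\|G\|^2$$
are therefore close to $V_P$. We may arrange that $\theta(u)^2/\iota>V'$.

*Step 3: an exact submodel.* Let $\rho^\epsilon=\rho\{1+\epsilon\phi+O(\epsilon^2)\}$ be the model rate in direction $(u,a)$. We seek a law
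$$P_\epsilon=(1-\eta)(1+\epsilon\zeta)Q+\eta R_\epsilon$$
with exactly this rate. Here $R_\epsilon$ is a Markov law with exit intensity $\gamma$, at-risk probabilities $m_s$ and event flows $k_s$. The requirement is
$$(1-\eta)(f_s+\epsilon f_s')+\eta k_s=\rho_s^\epsilon\{(1-\eta)(y_s+\epsilon y_s')+\eta m_s\}.$$
It defines $k_s$ as an affine function of $m_s$, of the form
$$k_s=\rho^\epsilon_sm_s+\{\epsilon(G_s-\phi_s)+O(\epsilon^2)\}f_s .$$

Solve the linear equations $\dot m_s=k_{s-1}-k_s-\gamma_sm_s$ with $m_s(0)=y_s(0)$ and $k_0=0$. Suppose that $k_{s-1}-f_{s-1}=O(\epsilon)f_{s-1}$, and put $\Gamma(t',t)=\exp\{-\int_{t'}^t(\rho_s+\gamma_s)\}$. Variation of constants gives
$$|m_s-y_s|(t)\le C|\epsilon|\int_0^t\Gamma(t',t)(f_{s-1}+y_s)(t')\,dt'\le C|\epsilon|(1+\tau)y_s(t).$$
The last step uses two consequences of (3): $\int_0^t\Gamma f_{s-1}\le y_s(t)$ and $\Gamma(t',t)y_s(t')\le y_s(t)$. Thus $k_s-f_s=O(\epsilon)f_s$, and by induction $m_s/y_s=1+O(\epsilon)$ uniformly for all $s$.

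For small $\epsilon$, the intensities $k_s/m_s=\rho_s\{1+\epsilon G_s+O(\epsilon^2)\}$ are positive and define $R_\epsilon$. The likelihood formula for counting processes gives $dR_\epsilon/dP_0=1+\epsilon\xi_G+O(\epsilon^2)$. Hence $P_\epsilon$ is a submodel through $P$, with score
$$g=(1-\eta)\zeta\,\frac{dQ}{dP}+\eta\,\xi_G\frac{dP_0}{dP}.$$
Jensen's inequality gives $\mathbb E_Pg^2\le\iota$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the risk below by $\theta(u)^2/\mathbb E_Pg^2>V'$.

**Proof of 2.** Put $\xi_k=\xi_{(W^k)^*}$ and $v_k=\mathbb E_P\xi_k^2$. Polynomials are dense among the weights, so Lemma A3 and (4) give $\inf_kv_k=V_P$.

Apply Lemma A3, the Berry–Esseen bound for Lipschitz functions, and Hoeffding's inequality. Uniformly in $k\le\log m$, the selection criterion equals
$$\mathbb E\min\{1,(2v_k)^{1/2}|Z|\}+o_P(1),$$
where $Z$ is standard normal. The leading term is continuous and strictly increasing in $v_k$. Hence $v_{\hat k}\to V_P$ in probability.

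Let $\xi^*$ be the element of least norm in the closure in $L^2(P)$ of the affine set $\{\xi_W:W\text{ admissible}\}$. Then $\mathbb E_P(\xi_k-\xi^*)^2=v_k-V_P$. Only $o(n)$ subjects were set aside. Conditioning on them and using Lemma A3 again, we obtain
$$\hat\theta_n-\theta(\beta)=\mathbb P_n\xi^*+o_P(n^{-1/2}).$$

Along a submodel, differentiate the identity $\mathbb E_{P_\epsilon}\xi_W=\sum_s\mathbb E_{P_\epsilon}\int W_sY^s(\rho_s^\epsilon-\rho_s)\,dt$. This gives $\mathbb E_P(g\xi_W)=\theta(u)$ for admissible $W$, and so $\mathbb E_P(g\xi^*)=\theta(u)$. Le Cam's third lemma completes the proof. ∎

### Proof of Theorem 3

*Lower bound.* Fix $x\neq x'$ and put $h=h(x,x')$. Choose $A\subset\{q_x\wedge q_{x'}\ge h\}$ with $\int_A(d_x\wedge d_{x'})\,dt=h$. Set
$$W_s(\cdot,x)=1_A\frac{d_x\wedge d_{x'}}{d_x},\qquad W_s(\cdot,x')=-1_A\frac{d_x\wedge d_{x'}}{d_{x'}},$$
and $W=0$ elsewhere. This weight is centred, and $S_W(u)=h(x-x')v$.

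The variables $\int|W_s|\,dN^s$ and $\int|W_s|Y^s\rho_s\,dt$ both lie in $[0,1]$ and have mean $2h$. Their difference is $\pm\xi_W$. Hence $\sigma^2(W)\le4h$, as required.

*Upper bound.* Let $L$ be the largest rate ratio. Let $\mathcal A$ be a nonempty proper subset of the covariate values, and take $c>\max\{h(x,x'):x\in\mathcal A,\ x'\notin\mathcal A\}$. Regard $1_{\mathcal A}$ as a weight supported in stratum $s$. We claim that, for centred $W$,
$$|\langle W,1_{\mathcal A}\rangle|\le Cc^{1/2}\sigma(W).$$
We may subtract from $1_{\mathcal A}$ any bounded function $a(t)$. The ends of the intervals $\{q_x\ge c\}$ cut $[0,\tau]$ into at most $2K+1$ open intervals, of two kinds.

On an interval of the first kind, the values with $q_x\ge c$ all belong to $\mathcal A$, or all to its complement. Take $a=1$ or $a=0$ accordingly. Then $1_{\mathcal A}-a$ is nonzero only at values with $q_x<c$. For $g=1(X=x)$, unimodality gives $\mathbb Eg^2w\le c$ and $\mathbb Eg^2\delta\le2c$. By Lemma A2, each such value contributes at most $3c^{1/2}\sigma(W)$.

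On the other intervals, let $x_1$ and $x_2$ maximize $q_x(t)$ over $\mathcal A$ and over its complement. Both maxima are at least $c$. Let $a(t)$ be the value of $1_{\mathcal A}$ at the one with the larger risk set. If $1_{\mathcal A}(x)\ne a(t)$, then $q_x\le q_{x_1}\wedge q_{x_2}$, and so $d_x\le L(d_{x_1}\wedge d_{x_2})$. By (5), this part of $1_{\mathcal A}-a$ has squared norm at most $K^3Lc$. Together with (4), this proves the claim.

Finally, write $Xv$ as a constant plus $\sum_j\Delta_j1_{\mathcal A_j}(X)$. Here the $\mathcal A_j$ are its upper level sets, fewer than $K$ in number, and the $\Delta_j$ are the gaps between its successive values. We have $\Delta_j\le|(x-x')v|$ whenever $x\in\mathcal A_j$ and $x'\notin\mathcal A_j$. Applying the claim to each $\mathcal A_j$ gives the result. ∎

### Proof of Theorem 4

Put $Z=X\beta_0$, $m(Z)=\mathbb E(Xv\mid Z)$ and $g=Xv-m(Z)$. Extend $m$ to a bounded Lipschitz function on the line. We have $y_s(t)=\varphi_s(e^Zt)$, where $\varphi_s$ is the density of a gamma variable $\Gamma_s$ with shape $s$. By Stirling's formula, $\max\varphi_s\sim(2\pi s)^{-1/2}$, and $\varphi_s(t)\sim(2\pi s)^{-1/2}$ uniformly for $|t-s|\le s^{1/4}$. Also $\int_0^\infty\dot\varphi_s^2/\varphi_s=1/(s-2)$.

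Take $a(t)=m\{\log(s/t)\}$. With norms restricted to stratum $s$,
$$\|m(Z)-a\|^2=O\{\mathbb E\log^2(\Gamma_s/s)\}=O(1/s).$$
The weight $g$ is orthogonal to all functions of $(t,Z)$, and $\|g\|^2\to\mathbb Eg^2$. This gives the limit of $J_0$.

For centred $W$, we have $S_W(u)=\langle W,g\rangle+\langle W,m(Z)-a\rangle$. Lemma A2 with $A=(0,\tau)$ yields
$$J(u)^{1/2}\le(\mathbb Eg^2)^{1/2}\{(\max\varphi_s)^{1/2}+(s-2)^{-1/2}\}+O(s^{-1/2}).$$

For the reverse bound, take the centred weight $W_s=g\,1(|e^Zt-s|\le s^{1/4})$, and put $d=\mathbb P(|\Gamma_s-s|\le s^{1/4})$. Then $S_W(u)=d\,\mathbb Eg^2$. The variable $\xi_W$ is $g$ times the difference of two nonnegative variables. They are bounded by $1$ and $2s^{1/4}$, and each has conditional mean $d$. Hence $\sigma^2(W)\le d(1+2s^{1/4})\mathbb Eg^2$, and
$$J(u)\ge\frac{d\,\mathbb Eg^2}{1+2s^{1/4}}=\{1+o(1)\}(2\pi s)^{-1/2}\,\mathbb Eg^2 .\qquad∎$$

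### Proof of Theorem 5

Put $g=Xv-\mathbb E(Xv)$. Given $X$, rescale time by $\exp(X\beta_0)$, so that the rates become $\lambda_s$. Continue any law in $\mathcal P$ beyond the end of follow-up as a Markov chain. By (3), the time $T_s$ of the $s$th event then has the marginal density $f_s$ of $\sum_{j\le s}e_j/\lambda_j$, where the $e_j$ are independent standard exponential variables. Write $I=\{s_1,\ldots,s_2\}$ and $T_0=0$.

*Lower bound.* Put $\mu_s=\sum_{j\le s}1/\lambda_j$, $\mu=\mu_{s_2}-\mu_{s_1-1}$, $\nu=\nu_{s_2}$ and $R=\mu/\nu^{1/2}$. The weight $W_s=g\,1(s\in I)/\lambda_s$ is centred, and $S_W(u)\ge\mu\,\mathbb Eg^2/2$.

Let $\Delta=T_{s_2}-T_{s_1-1}$. Then $\xi_W$ is the conditional expectation of $g(\mu-\Delta)$ given the data. Under any dependence, $\mathbb E(\Delta\mid X)=\mu$ and $\operatorname{var}(\Delta\mid X)\le4\nu$. Moreover, the integral of $|t-\mu_{s_2}|$ over any interval of length $\Delta$ is at least $\Delta^2/4$. Since $y_s=f_s/\lambda_s$, it follows that
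$$\mathbb E(\Delta^2\mid X)\le4\sum_{s\in I}\lambda_s^{-1}\mathbb E|T_s-\mu_{s_2}|\le4\mu(\nu^{1/2}+\mu).\tag{A3}$$
Consequently,
$$J(u)\ge\frac{\mathbb Eg^2}{16}\max\Big(R^2,\frac R{1+R}\Big)\ge\frac{\mathbb Eg^2}{64}(R+R^2).$$
Because $\lambda_s$ is nondecreasing, $\nu_s/\mu_s$ is nonincreasing. Hence
$$\kappa(I)\le(\mu_{s_2}/\nu)^{1/2}\sum_{s\in I}(\mu_s-\mu_{s-1})\mu_s^{-1/2}\le2R,$$
which proves the lower bound.

*Upper bound.* For centred $W$, $S_W(u)=\sum_{s\in I}\mathbb E\,g\int W_sf_s\,dt$. Each term is at most $(\mathbb Eg^2)^{1/2}\|W\|$ in absolute value, and $\kappa_s\ge1/C$ for $s\le3$. We may therefore assume that $s_1\ge4$.

*Step 1: estimates for the marginals.* In this step, take $T_s=\sum_{j\le s}e_j/\lambda_j$ and integrate over $(0,\infty)$. Let $\mathcal I_s=\int\dot f_s^2/f_s$ be the Fisher information of $T_s$ for location. Adding an independent variable cannot increase this information, and its reciprocal is superadditive over independent sums (Stam, 1959).

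An exponential variable is distributed as an exponential variable with any larger rate plus an independent variable. The summands with indices $3j-2$, $3j-1$ and $3j$ therefore have a sum whose information is at most $\lambda_{3j}^2$, that of a gamma variable with shape 3 and rate $\lambda_{3j}$. For $s\ge4$, it follows that
$$\mathcal I_{s-1}^{-1}\ge\frac13\sum_{j=3}^{s-1}\lambda_j^{-2}\ge\frac{\nu_s}C,\qquad\text{so}\qquad\frac{\mathcal I_s^{1/2}}{\lambda_s}\le\frac{\mathcal I_{s-1}^{1/2}}{\lambda_s}\le C\kappa_s .\tag{A4}$$

Multiply the rates in $I$ by $e^\epsilon$, and let $\ell_s$ be the derivative of $\log f_s$ at $\epsilon=0$. Then
$$\ell_s(t)=\sum_{j\in I,\ j\le s}\mathbb E(1-e_j\mid T_s=t).$$
For a smooth compactly supported function $F$, two integrations by parts give
$$\mathbb E\{(1-e_j)F(T_s)\}=-\lambda_j^{-1}\mathbb E\{e_j\dot F(T_s)\}=\lambda_j^{-1}\mathbb E\Big\{e_j\frac{\dot f_{j-1}}{f_{j-1}}(T_{j-1})F(T_s)\Big\}.$$
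By (A4), the $j$th term of $\ell_s$ has norm at most $C\kappa_j$ in $L^2(f_s)$. Hence $\int\ell_s^2f_s\le C\kappa(I)^2$.

For independent variables with log-concave densities, the conditional mean of each one given their sum is nondecreasing (Efron, 1965). Thus $\dot\ell_s\le0$. Since $f_s\ell_s$ vanishes at zero and at infinity,
$$\int f_s|\dot\ell_s|=\int\dot f_s\ell_s\le C\,\mathcal I_s^{1/2}\kappa(I).$$
Combining this with $\int|\dot f_s|\le\mathcal I_s^{1/2}$ and (A4), we obtain
$$\sum_{s\in I}\int(2|\dot y_s|+y_s|\dot\ell_s|)\,dt\le C\{\kappa(I)+\kappa(I)^2\}.\tag{A5}$$

*Step 2: an unfavourable law.* Apply Lemma A1 in every stratum of $I$, over the whole follow-up, with $\vartheta=1/2$ and $r_s=2|\dot y_s/y_s|+|\dot\ell_s|$. Let $M_s^\uparrow$ be the compensated count of transitions from idle to active. With the convention $0/0=0$, put
$$\zeta=\sum_{s\in I}\int b_s\,dM_s^\uparrow,\qquad b_s=2+\frac{2\dot y_s/y_s-\dot\ell_s}{r_s}\in[1,3].$$
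By the martingale isometry and (A5),
$$\mathbb E(\zeta^2\mid X)=\frac12\sum_{s\in I}\int b_s^2r_sy_s\,dt\le C\{\kappa(I)+\kappa(I)^2\}.$$

For each state, consider the conditional expectation given $X$ of $\zeta$ times the indicator of that state at time $t$. By the product rule, these functions start from zero and solve the forward equations with an extra flow $b_sr_sy_s/2$ from idle to active. We claim that the solution is
$$y_s\ell_s/2\ \text{ (active)},\qquad y_s(\ell_s/2-1)\ \text{ (idle)},\qquad y_s\ell_s\ \ (s\notin I).$$
The equation for the idle state reads
$$\dot y_s(\ell_s/2-1)+y_s\dot\ell_s/2=(r_sy_s+\dot y_s)\ell_s/2-r_sy_s(\ell_s/2-1)-b_sr_sy_s/2,$$
and holds by the choice of $b_s$. The equation for the whole stratum reads
$$\frac d{dt}\big[y_s\{\ell_s-1(s\in I)\}\big]=f_{s-1}\ell_{s-1}-f_s\ell_s,$$
and is the derivative of (3) with respect to $\epsilon$. This proves the claim.

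The martingale defining $\zeta$ does not jump at event times. Therefore
$$\mathbb E(\zeta\,dN^s\mid X)=f_s\ell_s\,dt,\qquad\mathbb E(\zeta Y^s\lambda_s\mid X)=f_s\{\ell_s-1(s\in I)\}.$$
Subtracting, we find that for every centred $W$,
$$S_W(u)^2=\{\mathbb E(g\zeta\xi_W)\}^2\le C\{\kappa(I)+\kappa(I)^2\}\,\mathbb Eg^2\,\sigma^2(W).\qquad∎$$
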